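# Where Stable Instances Come From: A Square-Root Law for LP Recovery in Potts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Reddy, Sontag and Vijayaraghavan explained the accuracy of the local LP relaxation for Potts models by assuming that the input is a noisy copy of an *expansion stable* instance. We ask why that instance should exist. We show that when the Potts model describes the data correctly, a nearby stable instance exists whenever *any* method can estimate the labels accurately. Quantitatively, if the Bayes error is $\varepsilon$ per vertex, then the LP has error at most $\varepsilon^{1/2-o(1)}$ per vertex, on every graph and for all edge weights. The exponent comes from the factor 2 in expansion stability, and no larger exponent holds for every number of labels. For symmetric observations and large weights, the LP attains the Bayes exponent 1.

## 1 Introduction

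Given a graph $G=(V,E)$ on $n$ vertices, node costs $c$ and edge weights $w>0$, MAP inference in the ferromagnetic Potts model asks for a labeling $x:V\to[k]$ that minimizes

$$f(x)=\sum_{u\in V}c(u,x_u)+\sum_{uv\in E}w(u,v)\,\mathbf 1[x_u\ne x_v].$$

Although the problem is NP-hard, its local LP relaxation typically lands very close to the MAP solution. Lang et al. (2021a) proved that this must happen near any $(2,1,\psi)$-expansion stable instance, and they found such instances near several stereo vision inputs. Their generative model, however, takes a stable instance as its starting point.

*Why should an inference problem be close to a stable instance in the first place?*

Practical inputs are not arbitrary: they are meant to be posterior distributions, for tasks on which good prediction is possible. We take this literally. The ground truth is drawn from a Potts prior, each vertex emits a noisy observation, and $f$ is the negative log-posterior. We assume no latent instance, no margin, and no bound on degrees or weights. A single observation may be much more noise than signal.

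*If the best estimator, with unlimited computation, has error $\varepsilon$, how large can the error of the LP be?*

The answer is essentially $\sqrt\varepsilon$. For intuition, consider an expansion of the ground truth that cuts new edges of weight $M$. It violates stability if it gains $M/2$ from the other terms of the objective. This gain behaves like a log-likelihood ratio, so a violation has probability roughly at most $e^{-M/2}$. A violation also exhibits a wrong labeling whose energy is within $M/2$ of the truth. In a correctly specified model, that has probability roughly at most $\varepsilon e^{M/2}$. The smaller of the two bounds is at most $\sqrt\varepsilon$.

Two things stand between this intuition and a proof. There are exponentially many expansions, and on some graphs the ground truth is far from stable because of edges that the prior cuts often.

**Technical contributions.**

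- In Section 4, we obtain a stable instance by changing $n\varepsilon^{1/2-o(1)}$ node costs and doubling certain *weak* edges. If each observation carries bounded information, the total change is $O(n/\log(1/\varepsilon))$.
- In Section 5, we show that the LP does not need the weak edges to be doubled. This gives the square-root law for its distance to both the ground truth and the MAP solution.
- In Section 6, we improve the error to $\varepsilon^{1-\delta}$ for symmetric observations and weights above a constant depending on $\delta$.
- In Section 7, we show that the exponent $1/2$ and the rate $1/\log(1/\varepsilon)$ are both optimal. The LP can therefore be exponentially more accurate than its $\ell_1$ distance to stability suggests.

## 2 Related work

**Stability.** Lang et al. (2018) proved that the LP is tight on $(2,1)$-stable instances, and Lang et al. (2019) treated stable blocks. The closest work to ours is Lang et al. (2021a). From it we take expansion stability, the decomposition of a fractional solution into expansions, and the repair that doubles uncut edges. For node noise $\sigma$ around a stable instance of margin $\psi$, their error bound is $O(k\sigma/\psi)$ per vertex, so it needs the noise to be below the margin. Neither generative model contains the other. In ours, stability is a conclusion.

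**Accuracy and tightness.** Kulesza and Pereira (2007) and Meshi et al. (2016) derive guarantees for LP relaxations from training with the relaxation. Meshi et al. observe that tightness can occur without accuracy. We prove an implication in the other direction, with no assumption on training.

**Comparison with optimal estimators.** Hidden Potts models go back at least to Geman and Geman (1984). For noisy *edge* measurements, Globerson et al. (2015), Foster et al. (2018) and Heidari et al. (2019) bound the Hamming error on grids and other structured graphs. El Alaoui and Montanari (2019) approach the Bayes error on amenable graphs, and Fei and Chen (2020) attain the Bayes exponent by semidefinite programming in block models. We know of no earlier bound on the error of the local LP in terms of the Bayes error that holds on all graphs.

## 3 Preliminaries

A *fractional labeling* $x$ assigns a distribution $x_u$ on $[k]$ to each vertex. After the edge marginals are optimized out, the local LP minimizes

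$$f(x)=\sum_{u,i}c(u,i)x_u(i)+\sum_{uv\in E}w(u,v)\,d(x_u,x_v),\qquad d(x_u,x_v)=\tfrac12\|x_u-x_v\|_1$$

(Lang et al., 2021a, Appendix B). Costs may be $+\infty$, with $0\cdot\infty=0$.

For $A\subseteq E$, let $\mathrm{cut}_A(z)$ be the weight of the edges of $A$ cut by the labeling $z$. We write $A[S]$ for the edges of $A$ inside $S$, and $\partial_AS$ for those with exactly one endpoint in $S$.

Fix a labeling $y$ and let $Y_\alpha=\{u:y_u=\alpha\}$. An *expansion* $y^{S\to\alpha}$ gives label $\alpha$ to a nonempty set $S$ disjoint from $Y_\alpha$.

**Definition 3.1** (Lang et al., 2021a). An instance is *$(2,1)$-expansion stable* with solution $y$ if $y$ is its unique MAP solution and remains strictly better than all its expansions when each weight is multiplied by any factor in $[1/2,1]$. It is *$(2,1,\psi)$-expansion stable* if this still holds after each cost is raised by at most $\psi$.

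The worst perturbation for every expansion is the *adversarial* one. It halves the edges not cut by $y$ and adds $\psi$ to each $c(u,y_u)$.

**Generative model.**

1. Draw the ground truth $y$ from the prior $\pi(y)\propto\exp(-\mathrm{cut}_E(y))$.
2. Independently for each $u$, draw an observation $o_u$ with density $p_u(\cdot\mid y_u)$.
3. Output $(G,c,w)$, where $c(u,i)=-\ln p_u(o_u\mid i)$.

The posterior is then proportional to $e^{-f}$. The observation channels may differ between vertices. Throughout, we assume that for some $I\in(0,1]$,

$$\rho_u(i,j):=\int\sqrt{p_u(o\mid i)\,p_u(o\mid j)}\,do\ \le\ e^{-I}\qquad\text{for all }u\text{ and }i\ne j.$$

**Definition 3.2** (Errors). Let $\varepsilon_u$ be the least error probability of any estimator of $y_u$ from all the observations. The *Bayes error* is $\varepsilon=\frac1n\sum_u\varepsilon_u$, and we write $\varepsilon_T=\sum_{u\in T}\varepsilon_u$. The *recovery error* is

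$$\mathrm{Err}=\max\Big\{\tfrac12\|x-y\|_1:\ x\text{ fractional},\ f(x)\le f(y)\Big\}.$$

This maximum covers every LP solution and every MAP solution. Sampling labels from an LP solution is an estimator, so $\mathbb E\,\mathrm{Err}\ge n\varepsilon$.

Fix $\delta\in(0,1/2)$ and set $\eta=\delta/16$ and $\psi=\eta I$. The letter $C$ denotes a constant of size $(k/I)^{O(1/\delta^2)}$. It does not depend on $G$ or $w$.

## 4 Nearby stable instances

Let $\pi_\eta$ be the Potts prior with weights $\eta w$.

**Definition 4.1** (Weak edges). An edge is *weak* if $\pi_\eta$ cuts it with probability greater than $\eta$, and *strong* otherwise. We denote the two sets by $E_{\rm wk}$ and $E_{\rm st}$.

This classification is used only in the analysis.

**Theorem 4.2** (Accuracy implies a nearby stable instance). *There is a random $b:V\times[k]\to\mathbb R_{\ge0}$ with*

$$\mathbb E\|b\|_0\le Cn\varepsilon^{1/2-\delta},\qquad \mathbb E\|b\|_1\le Cn\varepsilon^{1/2-\delta},$$

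*such that adding $b$ to the costs and doubling the weak edges not cut by $y$ gives a $(2,1,\psi)$-expansion stable instance with solution $y$. Moreover:*

*(a) No edge of weight at least $\eta^{-1}\ln(k/\eta)$ is weak.*

*(b) If every $\rho_u(i,j)\ge e^{-I'}$, then $w(E_{\rm wk})\le C'n/\ln(1/\varepsilon)$, where $C'$ depends only on $k,\delta,I'$.*

*Proof (sketch).* We split each expansion into highly edge-connected pieces, at a constant loss per piece. For one piece, Hölder's inequality combines the two estimates from the introduction and leaves exponential decay in the size and boundary weight of the piece. A percolation argument sums this decay over all pieces through a vertex, whatever the degrees. The full proof is in Appendix B. ∎

When all weights are large, only sparse changes to the costs are needed. In general we get an equivalence.

**Corollary 4.3.** *Consider a sequence of models with $k,I,I'$ fixed. Then $\varepsilon\to0$ if and only if, for some fixed $\psi>0$, the observed instance is at expected $\ell_1$ distance $o(n)$ from a $(2,1,\psi)$-expansion stable instance with solution $y$.*

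*Proof.* Theorem 4.2 gives one direction. Conversely, suppose such an instance lies at distance $D$. The LP solution $\hat x$ of the observed instance has objective within $2D$ of $y$ in the stable one. By the curvature theorem of Lang et al. (2021a, Theorem 5.2), objective gap $g$ in a $(2,1,\psi)$-expansion stable instance implies $\frac12\|\hat x-y\|_1\le g/\psi$. Hence $n\varepsilon\le2\,\mathbb ED/\psi$. ∎

## 5 Near persistence of the LP solution

Combining Theorem 4.2 with the curvature theorem gives error $O(n/\log(1/\varepsilon))$. The true error is much smaller.

**Theorem 5.1** (Square-root law). *For every graph and all positive weights,*

$$\mathbb E\,\mathrm{Err}\le Cn\,\varepsilon^{1/2-\delta}\qquad\text{and}\qquad\mathbb P[\mathrm{Err}>0]\le Cn\,\varepsilon^{1/2-\delta}.$$

*Proof (sketch).* Expansion stability halves an edge because its endpoints may move to two different labels. On weak edges we keep the full weight and pay a penalty when both endpoints move. The weak weight inside a set is bounded by the entropy of its labels under $\pi_\eta$. Entropy is submodular, so the penalty can be divided among the expansions, and it is small on each piece. See Appendix C. ∎

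The triangle inequality turns this into a statement about the LP and MAP solutions alone.

**Corollary 5.2** (The LP is nearly persistent). *Let $\hat x$ be an LP solution and $\hat x^{MAP}$ a MAP solution. Then $\mathbb E\,\frac12\|\hat x-\hat x^{MAP}\|_1\le2Cn\varepsilon^{1/2-\delta}$. The LP is tight with probability at least $1-Cn\varepsilon^{1/2-\delta}$.*

## 6 Symmetric observations

Call the observations *symmetric* if, for each $u$, the law of $c(u,j)-c(u,i)$ given $y_u=i$ is the same for all $i\ne j$. Uniform label noise is an example. So is isotropic Gaussian noise added to a one-hot encoding of the label.

**Theorem 6.1** (The LP attains the Bayes exponent). *If the observations are symmetric and every weight is at least $w_0=128\,\delta^{-2}\ln\frac{32k}{\delta I}$, then*

$$n\varepsilon\ \le\ \mathbb E\,\mathrm{Err}\ \le\ \frac{32k^3}{\delta^2I}\,n\,\varepsilon^{1-\delta}.$$

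*Proof (sketch).* We replace expansions by one-against-all moves, in the spirit of Kovtun (2003). These lose no factor of 2, but their relaxed energies need not be those of actual labelings. Merging all labels except one turns such a move into a real move in a two-label configuration. By symmetry and ferromagnetism, that configuration is at least as likely as the original. See Appendix D. ∎

## 7 Lower bounds

Without symmetry, the square root is necessary even for large weights.

**Theorem 7.1** (The exponent is optimal). *For every $k\ge4$ there are models with $I=\ln2$ and $\varepsilon\to0$ in which every LP solution has expected distance at least*

$$a_k\,n\,\varepsilon^{\frac12+\frac1{2k-4}}$$

*from both the ground truth and the MAP solution. Here $a_k>0$ depends only on $k$.*

The logarithm in Theorem 4.2(b) is also necessary, even if the stable instance may have any solution.

**Theorem 7.2** (The distance to stability is optimal). *There are models on trees, with $k=2$, one fixed binary symmetric channel and $\varepsilon\to0$, in which the following holds with probability $1-o(1)$. Every $(2,1)$-expansion stable instance on $G$ is at $\ell_1$ distance $\Omega(n/\ln(1/\varepsilon))$ from the observed instance.*

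Both proofs are in Appendix E.

## 8 Conclusion

In a correctly specified Potts model, statistical accuracy forces both closeness to stability and near persistence of the LP. The worst-case price of the relaxation is a square root of the error.

The results need a prior without external field (see Appendix E), and the constants are too large to predict errors on particular images. We do not know the best exponent for each fixed $k$, or whether Theorem 6.1 holds without a lower bound on the weights.

## References

- A. Benczúr and D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC, 1996.
- A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313, 2019.
- Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. IEEE Trans. Inf. Theory, 2020.
- D. Foster, D. Reichman and K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. AISTATS, 2018.
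- S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. IEEE TPAMI, 1984.
- A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? ICML, 2015.
- G. Grimmett. *The Random-Cluster Model*. Springer, 2006.
- A. Heidari, I. Ilyas and T. Rekatsinas. Approximate inference in structured instances with noisy categorical observations. arXiv:1907.00141, 2019.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.
- I. Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. DAGM, 2003.
- A. Kulesza and F. Pereira. Structured learning with approximate inference. NIPS, 2007.
- H. Lang, D. Sontag and A. Vijayaraghavan. Optimality of approximate inference algorithms on stable instances. AISTATS, 2018.
- H. Lang, D. Sontag and A. Vijayaraghavan. Block stability for MAP inference. AISTATS, 2019.
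- H. Lang, A. Reddy, D. Sontag and A. Vijayaraghavan. Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. AISTATS, 2021a. arXiv:2103.00034.
- M. Lomonosov and V. Polesskii. Lower bound of network reliability. Problems of Information Transmission, 1972.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- O. Meshi, M. Mahdavi, A. Weller and D. Sontag. Train and test tightness of LP relaxations in structured prediction. ICML, 2016.

---

# Supplementary Material

## A Preliminaries: details

### A.1 The prior and the posterior

Open each edge $e$ independently with probability $1-e^{-w(e)}$. Then $e^{-\mathrm{cut}_E(z)}$ is the probability that $z$ is constant on every open cluster. This is the random-cluster representation, and it gives the following standard facts.

**Lemma A.1.** *Let $\pi$ be a Potts prior with nonnegative weights, $U\subseteq V$ and $z\in[k]^U$.*

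1. *$\pi(y_U=z)\le e^{-\mathrm{cut}_A(z)}$ for every $A\subseteq E[U]$.*
2. *$\pi(y_U=z)\le\pi(y_U=\sigma\circ z)$ for every map $\sigma:[k]\to[k]$.*
3. *$\pi(y_u\ne y_v)$ is nonincreasing in every weight.*

*Proof.* Apply the representation to $E\setminus A$. Then $\pi(y_U=z)$ is proportional to

$$e^{-\mathrm{cut}_A(z)}\;\mathbb E\Big[\mathbf 1\{z\text{ is constant on each cluster's intersection with }U\}\,k^{\#\text{clusters disjoint from }U}\Big].$$

The expectation cannot decrease when $z$ is replaced by $\sigma\circ z$. Taking $\sigma$ constant gives part 1, and taking $A=\emptyset$ gives part 2.

For part 3, $\pi(y_u\ne y_v)$ is $1-1/k$ times the probability that $u$ and $v$ are disconnected in the random-cluster model with parameter $k$. That model is stochastically increasing in its edge parameters (Grimmett, 2006, Chapters 1 and 3). ∎

The next lemma is how the Bayes error enters our bounds on the LP. Let $y^{T\to z}$ be $y$ with its labels on $T$ replaced by $z$.

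**Lemma A.2** (Calibration). *For fixed $T$ and $z\in[k]^T$,*

$$\mathbb E\Big[\mathbf 1\{y_T\ne z\}\min\big(1,e^{f(y)-f(y^{T\to z})}\big)\Big]\le2\varepsilon_T.$$

*Proof.* Condition on the observations. Let $\mu\propto e^{-f}$ be the posterior and $\hat y$ the vertexwise Bayes estimate. The conditional expectation is $\sum_{y:\,y_T\ne z}\min(\mu(y),\mu(y^{T\to z}))$.

The terms with $y_T\ne\hat y_T$ sum to at most $\mu(y_T\ne\hat y_T)$. On the remaining terms, the map $y\mapsto y^{T\to z}$ is injective and its values disagree with $\hat y$ on $T$, so they satisfy the same bound. Finally, $\mathbb P[y_T\ne\hat y_T]\le\varepsilon_T$. ∎

### A.2 Highly connected sets

A nonempty set $T$ is *$K$-connected in $A\subseteq E$* if every nontrivial bipartition of $T$ is crossed by edges of $A[T]$ of total weight at least $K$. Singletons qualify. Put

$$Z_T(s)=\sum_{z\in[k]^T}e^{-s\,\mathrm{cut}_{A[T]}(z)}.$$

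Part 1 below is the decomposition used by Benczúr and Karger (1996). Parts 2 and 3 use a reliability estimate of the type due to Lomonosov and Polesskii (1972).

**Lemma A.3.** *Let $K,s>0$ and $p=e^{-sK/2}$. Connectivity is taken in $A$.*

1. *Every nonempty $S$ has a partition into some number $r$ of $K$-connected sets, with $A$-weight at most $Kr$ between different parts.*
2. *If $T$ is $K$-connected, then $Z_T(s)\le k\,e^{kp|T|}$.*
3. *For every $u$, $\sum_{T\ni u}(1-p)^{|T|}e^{-s\,w(\partial_AT)}\le1$, where $T$ ranges over $K$-connected sets.*

*Proof.* For part 1, split along cuts of weight less than $K$ for as long as possible. There are $r-1$ splits.

Now open each edge $e\in A$ at an independent exponential time of rate $w(e)$. While the open edges inside a $K$-connected set $T$ form $j\ge2$ clusters, merges occur at rate at least $jK/2\ge(j-1)K/2$. Compare with $|T|-1$ particles that die independently at rate $K/2$. The number $N_T$ of clusters at time $s$ is therefore stochastically dominated by $1+\mathrm{Bin}(|T|-1,p)$.

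The random-cluster representation gives $Z_T(s)=\mathbb E\,k^{N_T}\le k(1+kp)^{|T|}$, which proves part 2. The summand in part 3 is at most the probability that the cluster of $u$ at time $s$ is exactly $T$. These events are disjoint. ∎

Let $h(U)$ be the entropy, in nats, of $y_U$ under $\pi_\eta$. The function $h$ is submodular and subadditive, and $h(\emptyset)=0$.

**Lemma A.4.** *For every $U$, $w(E_{\rm wk}[U])\le\eta^{-2}h(U)$. If $T$ is $K$-connected in some $A\subseteq E$, then*

$$h(T)\le2\ln k+2k|T|e^{-\eta K/4}.$$

*Proof.* Lemma A.1(1), applied to $\pi_\eta$, gives $h(U)\ge\eta\,\mathbb E_{\pi_\eta}\mathrm{cut}_{A'}(y)$ for every $A'\subseteq E[U]$. Taking $A'=E_{\rm wk}[U]$ proves the first claim. By Gibbs' inequality,

$$h(T)\le\ln Z_T(\eta/2)+\tfrac\eta2\,\mathbb E_{\pi_\eta}\mathrm{cut}_{A[T]}(y)\le\ln Z_T(\eta/2)+\tfrac12h(T).$$

Now apply Lemma A.3(2). ∎

### A.3 From fractional labelings to expansions

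For $S$ disjoint from $Y_\alpha$, let $M(S)$ be the weight of the strong edges leaving $S$ that are not cut by $y$. Define

$$F_\alpha(S)=f(y^{S\to\alpha})-f(y)-\tfrac12M(S),\qquad F_\alpha(\emptyset)=0.$$

This is the energy change of the expansion when the strong uncut edges are halved. For fractional $x$, put

$$m_u=1-x_u(y_u),\qquad S_{\alpha,t}=\{u\notin Y_\alpha:x_u(\alpha)>t\}.$$

Note that $\frac12\|x-y\|_1=\sum_um_u=\sum_\alpha\int_0^1|S_{\alpha,t}|\,dt$.

**Lemma A.5.** *For any instance and any division of its edges into weak and strong,*

$$f(x)-f(y)\ge\sum_\alpha\int_0^1F_\alpha(S_{\alpha,t})\,dt-\sum_{uv\in E_{\rm wk}}w(u,v)\min(m_u,m_v).$$

With no weak edges, this is the rounding argument of Lang et al. (2021a).

*Proof.* The node terms agree. We compare the coefficients of $w(u,v)$, writing $d=d(x_u,x_v)$.

Suppose $y_u=i\ne j=y_v$. The left coefficient is $d-1=-\sum_\alpha\min(x_u(\alpha),x_v(\alpha))$. The integrals contribute

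$$-x_v(i)-x_u(j)-\sum_{\alpha\ne i,j}\min(x_u(\alpha),x_v(\alpha)),$$

which is no larger.

Suppose $y_u=y_v=i$, and let $\lambda=\sum_{\alpha\ne i}|x_u(\alpha)-x_v(\alpha)|$. The integrals contribute $\lambda/2$ for a strong edge and $\lambda$ for a weak edge. We have $d=(\lambda+|m_u-m_v|)/2\ge\lambda/2$. Since $\lambda\le m_u+m_v$, we also have $d\ge\lambda-\min(m_u,m_v)$. ∎

## B Nearby stable instances: details

Set

$$\zeta=\frac{\eta^2\psi}{6k},\qquad K=\frac4\eta\ln\frac1\zeta,\qquad K'=2K+6\eta^{-2}\ln k+1.$$

Then $e^{K'}=(k/I)^{O(1/\delta^2)}$. A *piece* is a set that is $K$-connected in $E_{\rm st}$. For a piece $T$, put $t_T=K'+2\psi|T|$. Its *deficit* for label $\alpha$ is

$$D_{T,\alpha}=\big(t_T-F_\alpha(T)\big)_+$$

if $T\cap Y_\alpha=\emptyset$, and is $0$ otherwise.

### B.1 The deficit of one piece

**Lemma B.1.** *For a piece $T$ with $W=w(\partial_{E_{\rm st}}T)$,*

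$$\mathbb E\big[\mathbf 1\{D_{T,\alpha}>0\}\,e^{D_{T,\alpha}/2}\big]\le2k\,e^{K'}\,\varepsilon_T^{1/2-\delta}\,e^{-5\psi|T|-\eta W}.$$

*Proof.* Write $\chi=\mathbf 1\{T\cap Y_\alpha=\emptyset\}$, $y'=y^{T\to\alpha}$, $\Delta=f(y')-f(y)$ and $M=M(T)$. Let $J=\mathrm{cut}_{E_{\rm st}[T]}(y)$, and let $Z=Z_T(\eta)\ge1$, computed with the strong edges. Define

$$X=\Delta-(1-\eta)M+\eta J.$$

We claim five bounds:

$$
\begin{aligned}
\mathbb E[\chi e^{-\Delta_+}]&\le2\varepsilon_T, &&(1)\\
\mathbb E[\chi e^{-X}]&\le Ze^{\eta W}, &&(2)\\
\mathbb E[\chi e^{-X/2}]&\le e^{-I|T|}(Ze^{\eta W})^{1/2}, &&(3)\\
\mathbb E[e^{(1-\eta)J}]&\le Z, &&(4)\\
\mathbb E[e^{(1-\eta)(W-M)}]&\le e^{\eta W}. &&(5)
\end{aligned}
$$

Bound (1) follows from Lemma A.2, and (4) follows from Lemma A.1(1).

For (5), let $A=\partial_{E_{\rm st}}T$, so that $W-M=\mathrm{cut}_A(y)$. Let $\mathbb E_s$ refer to the prior with the weights on $A$ multiplied by $s$. Differentiating its log-partition function in $s$ gives

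$$\ln\mathbb E\,e^{(1-\eta)\mathrm{cut}_A(y)}=\int_\eta^1\mathbb E_s\,\mathrm{cut}_A(y)\,ds.$$

For $s\ge\eta$, all weights are at least those of $\pi_\eta$. By Lemma A.1(3), each strong edge is then cut with probability at most $\eta$. So the integral is at most $\eta W$.

For (2) and (3), write $X=\Gamma+X_0$, where

$$\Gamma=\sum_{u\in T}\big(c(u,\alpha)-c(u,y_u)\big),\qquad X_0=\ln\frac{\pi(y)}{\pi(y')}-(1-\eta)M+\eta J.$$

When $\chi=1$, every edge counted by $M$ is cut by $y'$. Summing first over $y_T$ and then over $y'$ gives

$$\mathbb E[\chi e^{-X_0}]\le\sum_y\pi(y')\,e^{(1-\eta)\mathrm{cut}_A(y')}e^{-\eta J}\le Z\;\mathbb E\,e^{(1-\eta)\mathrm{cut}_A(y)}\le Ze^{\eta W}.$$

Given $y$ with $\chi=1$, the variable $e^{-\Gamma}$ is a likelihood ratio. Hence $\mathbb E[e^{-\Gamma}\mid y]\le1$ and $\mathbb E[e^{-\Gamma/2}\mid y]\le e^{-I|T|}$. This proves (2) and, with Jensen's inequality, (3).

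Let $\Phi$ be the product of the five integrands in (1)–(5), raised respectively to the powers

$$\tfrac12-16\eta,\qquad\tfrac12,\qquad8\eta,\qquad4\eta,\qquad4\eta.$$

These are positive and sum to 1. Hölder's inequality gives

$$\mathbb E\Phi\le(2\varepsilon_T)^{1/2-\delta}(Ze^{\eta W})^{1/2+8\eta}e^{-8\psi|T|}\le2k\,\varepsilon_T^{1/2-\delta}e^{\eta W-7\psi|T|}.\tag{6}$$

The last step uses $Z\le ke^{k\zeta^2|T|}\le ke^{\psi|T|}$, from Lemma A.3(2).

Now suppose $D:=D_{T,\alpha}>0$. Then $\chi=1$, $\Delta=t_T+M/2-D$ and $\Delta_+\le t_T+M/2$. Therefore

$$
\begin{aligned}
\ln\Phi&=-(\tfrac12-16\eta)\Delta_+-(\tfrac12+4\eta)X+4\eta(1-\eta)(J+W-M)\\
&\ge(\tfrac12+4\eta)D-(1-12\eta)t_T+\tfrac{11}2\eta M+\eta(\tfrac72-8\eta)J+4\eta(1-\eta)W\\
&\ge D/2-t_T+2\eta W.
\end{aligned}
$$

So $\mathbf 1\{D>0\}e^{D/2}\le e^{t_T-2\eta W}\Phi$, and (6) finishes the proof. ∎

### B.2 Repairing the costs

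Fix one vertex in each piece. Define $b(u,\alpha)$ as the sum of $D_{T,\alpha}$ over the pieces whose fixed vertex is $u$.

Since $\max(1,D)\le e^{D/2}$ for $D\ge0$, both $\|b\|_0$ and $\|b\|_1$ are at most $\sum_{T,\alpha}\mathbf 1\{D_{T,\alpha}>0\}e^{D_{T,\alpha}/2}$. Also $\varepsilon_T^{1/2-\delta}\le\sum_{u\in T}\varepsilon_u^{1/2-\delta}$ and $e^{-5\psi}\le1-\zeta^2$. Lemma B.1, Lemma A.3(3) with $s=\eta$, and concavity therefore give

$$\mathbb E\|b\|_0,\ \mathbb E\|b\|_1\ \le\ 2k^2e^{K'}\sum_u\varepsilon_u^{1/2-\delta}\ \le\ 2k^2e^{K'}n\,\varepsilon^{1/2-\delta}.\tag{7}$$

**Lemma B.2.** *For every nonempty $S$ disjoint from $Y_\alpha$,*

$$F_\alpha(S)+\sum_{u\in S}b(u,\alpha)>\psi|S|+\eta^{-2}h(S).$$

*Proof.* Partition $S$ into pieces $T_1,\dots,T_r$ by Lemma A.3(1). Only edges between different pieces contribute to $F_\alpha(S)-\sum_jF_\alpha(T_j)$, and each contributes at least $-2w(e)$. The strong ones weigh at most $Kr$ in total. The weak ones weigh at most $\eta^{-2}h(S)$, by Lemma A.4. Since $F_\alpha(T_j)+D_{T_j,\alpha}\ge t_{T_j}$, the left side is at least

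$$K'r+2\psi|S|-2Kr-2\eta^{-2}h(S).$$

Subadditivity and Lemma A.4 give $3\eta^{-2}h(S)\le6\eta^{-2}r\ln k+\psi|S|$. So the left side is at least $r+\psi|S|+\eta^{-2}h(S)$. ∎

### B.3 Final proof of Theorem 4.2

Apply the adversarial perturbation to the modified instance. Weak uncut edges return to their original weights, and strong uncut edges are halved. The expansion $y^{S\to\alpha}$ thus changes the energy by

$$F_\alpha(S)+\sum_{u\in S}b(u,\alpha)-\psi|S|,$$

which is positive by Lemma B.2. Next apply Lemma A.5 to the modified instance, after any allowed increase in costs, with every edge declared strong. It shows that $y$ is the unique MAP solution. Together with (7), this proves the main statement.

For (a), delete all other edges and use Lemma A.1(3). The probability that $\pi_\eta$ cuts $e$ is at most $ke^{-\eta w(e)}\le\eta$.

For (b), let $\ell=\ln(1/\varepsilon)$ and $L=\ell/16$. By Lemma A.3(1), partition $V$ into $r$ sets that are $L$-connected in $E$. Lemma A.4 gives

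$$w(E_{\rm wk})\le\eta^{-2}h(V)\le2\eta^{-2}\big(r\ln k+kn\,\varepsilon^{\eta/64}\big).\tag{8}$$

The boundary weights of the parts sum to at most $2Lr$. So at least $r/2$ parts $B$ have $w(\partial_EB)\le4L$. At most $8I'n/\ell$ of them have more than $\ell/(8I')$ vertices.

Take one of the others, and let $y'$ be $y$ with its labels on $B$ shifted cyclically. This map is a bijection, and $\pi(y')\ge e^{-4L}\pi(y)$. Any estimate disagrees on $B$ with $y$ or with $y'$. Write $P_y$ for the density of the observations given $y$. The inequality $\int\min(P,Q)\ge\frac12(\int\sqrt{PQ})^2$ gives

$$2\varepsilon_B\ge\sum_y\int\min\big(\pi(y)P_y,\pi(y')P_{y'}\big)\ge\tfrac12e^{-4L-2I'|B|}\ge\tfrac12\sqrt\varepsilon.$$

There are thus at most $4n\sqrt\varepsilon$ such parts, and $r\le8n\sqrt\varepsilon+16I'n/\ell$. Substitute this into (8) and use $\varepsilon^a\le1/(a\ell)$ for $a>0$. ∎

## C Near persistence: details

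*Proof of Theorem 5.1.* For $v\in\mathbb R_{\ge0}^V$, let $\hat h(v)=\int_0^\infty h(\{u:v_u>t\})\,dt$. Because $h$ is submodular, $\hat h$ is convex and positively homogeneous (Lovász, 1983), and hence subadditive. The vector $m$ is the sum over $\alpha$ of the vectors $(x_u(\alpha)\mathbf 1[y_u\ne\alpha])_u$. By Lemma A.4,

$$
\begin{aligned}
\sum_{uv\in E_{\rm wk}}w(u,v)\min(m_u,m_v)&=\int_0^1w\big(E_{\rm wk}[\{u:m_u>t\}]\big)\,dt\\
&\le\eta^{-2}\hat h(m)\ \le\ \eta^{-2}\sum_\alpha\int_0^1h(S_{\alpha,t})\,dt.
\end{aligned}
$$

Lemmas A.5 and B.2 now show that every fractional $x$ satisfies

$$f(x)-f(y)\ge\sum_\alpha\int_0^1\Big(\psi|S_{\alpha,t}|-\sum_{u\in S_{\alpha,t}}b(u,\alpha)\Big)dt\ \ge\ \frac\psi2\|x-y\|_1-\|b\|_1.$$

So $\mathrm{Err}\le\|b\|_1/\psi$, and $\mathrm{Err}>0$ implies $\|b\|_0\ge1$. Both claims follow from (7), with $C=2k^2e^{K'}/\psi$. ∎

## D Symmetric observations: details

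We prove the upper bound in Theorem 6.1.

### D.1 One-against-all moves

For each $\alpha$, fix a map $\sigma=\sigma_\alpha$ that keeps $\alpha$ and sends every other label to one label different from $\alpha$.

A *move* $(T,\alpha,z)$ consists of a nonempty connected set $T$, a label $\alpha$, and $z\in[k]^T$ such that $z_u=\alpha$ on $T\setminus Y_\alpha$ and $z_u\ne\alpha$ on $T\cap Y_\alpha$. Extend $z$ by $y$ outside $T$, and let $E(T)$ be the set of edges touching $T$. Define

$$\Gamma=\sum_{u\in T}\big(c(u,z_u)-c(u,y_u)\big),\qquad P=\mathrm{cut}_{E(T)}(\sigma\circ y),\qquad Q=\mathrm{cut}_{E(T)}(\sigma\circ z),$$

$$J=\mathrm{cut}_{E[T\cap Y_\alpha]}(z),\qquad\Psi=\Gamma+(1-\eta)Q-P+\eta J,\qquad D=(\psi|T|-\Psi)_+.$$

**Lemma D.1.** $\psi\cdot\mathrm{Err}\le\sum_{\rm moves}D$.

*Proof.* Fix $x$ with $f(x)\le f(y)$. When $m_u>0$, let $\tilde x_u$ be $x_u$ conditioned on a label other than $y_u$. The rounding of Kleinberg and Tardos (2002) gives random labels $j_u\sim\tilde x_u$ with $\mathbb P[j_u\ne j_v]\le2d(\tilde x_u,\tilde x_v)$.

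For each $\alpha$ and $t\in(0,1)$, let $S=\{u:x_u(\alpha)>t\}$. Put $z_u=\alpha$ on $S\setminus Y_\alpha$ and $z_u=j_u$ on $Y_\alpha\setminus S$. Each connected component of $S\triangle Y_\alpha$ is a move. Let $\nu$ give each move the mass $\frac12\sum_\alpha\int_0^1\mathbb P[\text{it arises}]\,dt$.

The moves that give $u$ the label $i\ne y_u$ have total mass $x_u(i)$, half from $\alpha=i$ and half from $\alpha=y_u$. So every move has mass at most 1, and $\int|T|\,d\nu=\frac12\|x-y\|_1$. Each edge touches at most one component of $S\triangle Y_\alpha$, and therefore

$$\int(\Gamma+Q-P)\,d\nu=f(x)-f(y).$$

Only edges with $y_u=y_v$ contribute to $J$. Such an edge contributes exactly $w(u,v)\,d(x_u,x_v)$ to $\int Q\,d\nu$. It contributes nothing to $\int J\,d\nu$ unless both $m_u$ and $m_v$ are positive. If $0<m_v\le m_u$, it contributes at most $w(u,v)$ times

$$m_v\,d(\tilde x_u,\tilde x_v)=\sum_{i\ne y_u}\Big(\frac{m_v}{m_u}x_u(i)-x_v(i)\Big)_+\le d(x_u,x_v).$$

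Hence $\int J\,d\nu\le\int Q\,d\nu$, and

$$0\ge f(x)-f(y)\ge\int\Psi\,d\nu\ge\frac\psi2\|x-y\|_1-\sum_{\rm moves}D.\qquad∎$$

### D.2 Final proof of Theorem 6.1

Fix $T$ and $\alpha$, and let $U$ consist of $T$ and its neighbors. Fix $a\in[k]^U$ and $z$ so that $(T,\alpha,z)$ is a move when $y_U=a$. This determines $P$, $Q$, $J$ and $P':=\mathrm{cut}_{E(T)}(a)\ge P$.

The event $D>0$ implies $\Gamma+Q-P\le\psi|T|+\eta Q$. Replace $(a,z)$ by $(\sigma\circ a,\sigma\circ z)$. The two labels at each vertex of $T$ remain different, so by symmetry the conditional law of $\Gamma$ is unchanged. By Lemma A.1(2), the new pattern on $U$ is at least as likely as $a$. For the new pair, $\Gamma+Q-P$ is the actual energy change of relabeling $T$. Lemma A.2 therefore gives

$$\mathbb P[y_U=a,\ D>0]\le2\varepsilon_T\,e^{\psi|T|+\eta Q}.\tag{9}$$

Separately, $\pi(y_U=a)\le e^{-P'}$ and $\mathbb E[e^{-\Gamma/2}\mid y_U=a]\le e^{-I|T|}$. Hence

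$$\mathbb E\big[\mathbf 1\{y_U=a,\ D>0\}e^{D/2}\big]\le\exp\big(-(I-\tfrac\psi2)|T|-\tfrac12P'-\tfrac14Q-\tfrac\eta2J\big).\tag{10}$$

Combine (9) and (10) by Hölder's inequality, with powers $1-\delta$ and $\delta=16\eta$. Using $\delta D\le e^{\delta D/2}$ and writing $s=8\eta^2$, we get

$$\delta\,\mathbb E\big[\mathbf 1\{y_U=a\}D\big]\le2\varepsilon_T^{1-\delta}\exp\big(-14\psi|T|-s(P'+Q+J)\big).$$

Every edge leaving $T$ is counted by $P'$ or $Q$. Every edge inside $T$ that is cut by $z$ is counted by $Q$ or $J$. Thus

$$P'+Q+J\ge w(\partial_ET)+\mathrm{cut}_{E[T]}(a)+\mathrm{cut}_{E[T]}(z).$$

The set $T$ is $w_0$-connected in $E$, and $e^{-sw_0/4}=\psi/(2k)$. By Lemma A.3(2), summing over $a_T$ and $z$ gives a factor of at most $Z_T(s)^2\le k^2e^{\psi|T|}$. There are at most $k^{w(\partial_ET)/w_0}\le e^{s\,w(\partial_ET)/2}$ choices of labels on $U\setminus T$. The moves with given $T$ and $\alpha$ therefore contribute at most

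$$\frac{2k^2}\delta\,\varepsilon_T^{1-\delta}\,e^{-13\psi|T|-s\,w(\partial_ET)/2}$$

to $\mathbb E\sum D$. Sum over $T$ and $\alpha$ as in (7), using Lemma A.3(3) with $s/2$. This gives $\mathbb E\sum D\le2k^3n\varepsilon^{1-\delta}/\delta$, and Lemma D.1 completes the proof. ∎

## E Lower bounds: details

*Proof of Theorem 7.1.* We add one label to the integrality gap example of Kleinberg and Tardos (2002). Let $n=k-1$, and let $G$ be the complete graph on $[n]$ with all weights equal to $w>6$. Each vertex $u$ either reveals its label or outputs "?". Given label $i$, the probability of "?" is

$$0\ \text{ if }i=u,\qquad\tfrac12\ \text{ if }i\in[n]\setminus\{u\},\qquad\tfrac12e^{-w/2-1}\ \text{ if }i=k.$$

Every $\rho_u(i,j)$ is at most $1/2$.

Consider the estimator that copies any revealed label to all vertices, and answers $k$ if nothing is revealed. It is correct whenever $y$ is constant. A nonconstant labeling cuts at least $n-1$ edges, so $\varepsilon\le k^ne^{-(n-1)w}$.

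With probability at least $(2ek)^{-n}e^{-nw/2}$, we have $y\equiv k$ and every output is "?". On this event, after subtracting $\ln2$, the three kinds of cost are $\infty$, $0$ and $w/2+1$. The labeling $y$ has energy $n(w/2+1)<(n-1)w$. Every other labeling of finite energy is nonconstant, so $y$ is the unique MAP solution.

Let $x$ be fractional with finite energy, and put $q=\sum_ux_u(k)$. Since $x_i(i)=0$ for every $i\le n$,

$$f(x)\ge(\tfrac w2+1)q+\tfrac w2\sum_{i\le n}\sum_{u\ne i}|x_u(i)-x_i(i)|=\tfrac{nw}2+q.$$

Taking $x_u$ uniform on $[n]\setminus\{u\}$ achieves $nw/2$. So every LP solution has $q=0$, and its recovery error is $n$. The expected error is at least

$$n(2ek)^{-n}e^{-nw/2}\ge a_k\,n\,\varepsilon^{n/(2n-2)}.$$

Finally $\frac n{2n-2}=\frac12+\frac1{2k-4}$, and $\varepsilon\to0$ as $w\to\infty$. ∎

*Remark (external fields).* Put the costs $\infty$, $0$ and $0.6w$ into the *prior* on this graph, and use any fixed channel with bounded likelihood ratios. As $w\to\infty$, the prior concentrates on $y\equiv k$, so $\varepsilon\to0$. The calculation above shows that every LP solution has $q=O(1/w)$. Hence no analogue of Theorem 5.1 holds for priors with arbitrary fields.

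*Proof of Theorem 7.2.* Each observation is the true label flipped with probability $1/(1+e)$, so $|c(u,1)-c(u,2)|=1$. Take $N=\lceil e^s\rceil$ paths, each with $s$ vertices and edge weights $s+2$. Join a hub to the first vertex of each path by a spoke of weight $1/2$, and let $s\to\infty$. On a tree the prior cuts edges independently, and it cuts each spoke with probability $1/(1+e^{1/2})\approx0.3775$.

Call a path *good* if $y$ is constant on it and its correct observations outnumber its incorrect ones by at least 2. A path is good with probability $1-e^{-\Omega(s)}$. Majority vote on each path gives $\varepsilon\le e^{-\Omega(s)}$, so $N=\Omega(n/\ln(1/\varepsilon))$. With probability $1-o(1)$, at least $0.99N$ paths are good and each label occurs on at least $0.37N$ first vertices. Assume this.

Consider a $(2,1)$-expansion stable instance with solution $z$. Fix an expansion of $z$, and halve the edges not cut by $z$. The resulting energy change is a linear functional of $(c,w)$ with coefficients in $[-1,1]$, and it is positive at the stable instance. There are two cases.

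*Case 1: $z$ differs from $y$ on more than $0.02N$ paths.* At least $0.01N$ of these paths are good. Resetting one of them to $y$ is an expansion. At the observed instance, its functional is at most $-2+\frac12$ if $z$ is constant on the path, and at most $s-(s+2)+\frac12$ otherwise. These functionals involve disjoint coordinates, so the distance is at least $0.01N$.

*Case 2: $z$ differs from $y$ on at most $0.02N$ paths.* Then $z$ cuts at least $0.35N$ spokes. At the observed instance, the functional for flipping the hub is at most

$$1+\tfrac14(0.65N)-\tfrac12(0.35N)=1-0.0125N.$$

The distance is again at least $0.01N$ for large $s$. ∎
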